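\documentclass[a4paper,10pt]{article}
\usepackage{times,geometry,amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\vol}{\operatorname{vol}}
\DeclareMathOperator*{\avg}{avg}

\begin{document}

\title{Convex optimization with the memory of gradient descent:\\[0.5ex]
A sub-polynomial dependence on accuracy and conditioning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gradient-type methods store $O(d)$ numbers, and their cost grows polynomially with the inverse accuracy $1/\epsilon$. Methods whose cost grows logarithmically store a $d\times d$ matrix. We show that linear memory does not force a polynomial dependence. We give a randomized algorithm that minimizes any bounded convex function on the unit ball to accuracy $\epsilon$, using $O(dL)$ bits of memory and $\exp(O(\sqrt{L\log(dL)}))$ function evaluations, where $L=\log(4d/\epsilon)$. For $\epsilon\le 1/\sqrt d$, this memory is optimal up to a constant factor. For each fixed $a>0$, the number of evaluations is at most $\mathrm{poly}(d)\,\epsilon^{-a}$, against $\epsilon^{-2}$ for gradient descent. This settles the question, which goes back to Woodworth and Srebro, of whether gradient descent can be improved without using more memory. It also shows that Blanchard's lower bound for feasibility problems does not extend to optimization. The algorithm does not store its preconditioner. It stores a short description of some query points, and rebuilds the preconditioner from the objective whenever it is needed. For learning from batch data, we obtain the same bound on the number of passes, independently of the size of the batch.
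\end{abstract}

\section{Introduction}
Learning from a batch of data usually ends in a numerical problem with $d$ unknowns. One family of solvers maintains a $d\times d$ matrix, and is nearly insensitive to the target accuracy and to conditioning. The other maintains a few vectors, and is sensitive to both.

Policy evaluation in reinforcement learning (RL) is a typical case. Least squares temporal difference learning (LSTD) \cite{bb} forms and inverts a matrix. Prashanth, Korda and Munos \cite{pkm} replace it by temporal difference updates on samples from the batch, and treat regression by stochastic gradient descent in the same way. Their iterate is a single vector. The price is a number of iterations polynomial in $1/\epsilon$ and $1/\mu$, where $\epsilon$ is the accuracy and $\mu$ is the smallest eigenvalue of the symmetric part of the LSTD matrix. Behind this and much related work lies a basic question: must a solver that gives up the matrix pay such a price?

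For linear equations it need not. An entry of the LSTD matrix can be recomputed from the batch, and this allows the system to be solved in nearly linear space \cite{lny}. Many batch objectives, however, are convex without being quadratic. Robust losses and the linear programming approach to control are examples. For a general convex function there is no fixed matrix to recompute. The matrix of a cutting plane method summarizes a long sequence of adaptive queries, each of which takes $d$ numbers to write down.

We therefore consider the problem
\begin{equation}\label{eq:problem}
\text{find } \theta\in\R^d \text{ with } |\theta|\le1 \text{ and } f(\theta)\le \min_{|\theta'|\le1}f(\theta')+\epsilon,
\end{equation}
where $f$ is convex and is accessed through an oracle. For $1$-Lipschitz $f$, gradient descent uses $O(\epsilon^{-2})$ queries and $O(d\log(d/\epsilon))$ bits. Cutting plane methods use $O(d\log(d/\epsilon))$ queries and a memory quadratic in $d$ \cite{ny,vaidya}. Woodworth and Srebro \cite{ws} asked which other combinations are possible. In particular, can the query complexity of gradient descent be improved while its memory is retained (see also \cite[Section 1]{blanchard})? Such an improvement was known only for $\epsilon\le e^{-\Omega(d\log d)}$ \cite{bzjalg,yb}. For the closely related feasibility problem, it is essentially impossible when $\epsilon\ge e^{-d^{o(1)}}$ \cite{blanchard}.

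We answer this question in the affirmative, and make three contributions. First, we propose an algorithm, called reRound, that solves \eqref{eq:problem} with $O(d\log(d/\epsilon))$ bits and a number of queries sub-polynomial in $1/\epsilon$ (Theorem \ref{thm:main}). For $\epsilon=d^{-k}$ with $1\le k\le d$, it makes $d^{O(\sqrt k)}$ queries, where gradient descent makes $d^{2k}$. It only needs function values. Second, we prove the geometric fact that makes this possible. Every convex body admits a preconditioner that takes roughly a square root of its aspect ratio, and that can be rebuilt quickly from a membership oracle and a \emph{key} of nearly linear size (Propositions \ref{prop:key} and \ref{prop:round}). Third, we derive bounds for learning from batch data and for linear optimization with a membership oracle.

The idea is as follows. Suppose that we store one point, and regenerate gradients at pseudo-random points around it. Each such gradient is named by a short index. If these gradients reveal all the thin directions of the current level set, then about $d$ of them form a preconditioner. Otherwise, the function is locally flat along some thin direction, and we move the stored point along that direction with a random sign. The function barely changes along this walk, so the walk stays in a bounded level set. A martingale cannot stay there for long while taking steps in thin directions. Hence, the walk finds a good point.

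Section \ref{sec:related} reviews the literature. Section \ref{sec:algo} describes reRound, Section \ref{sec:results} states its guarantees, and Section \ref{sec:compare} sets them against recent lower bounds. The proofs are in Section \ref{sec:proofs}. Sections \ref{sec:batch} and \ref{sec:member} contain the application and the extension, and Section \ref{sec:conclusions} lists what remains open.

\section{Literature review}\label{sec:related}
\subsection{Previous work related to LSTD and least squares}
Variance reduction gives geometric convergence for batch policy evaluation \cite{du}, with a cost that remains polynomial in a condition number. Kelner et al.\ \cite{bsls} avoid this dependence for objectives that decompose into a few well-conditioned scales. Liu, Nguyen and Yang \cite{lny} solve linear systems in polynomial time and nearly linear space by modular arithmetic. When samples cannot be revisited, limited memory provably slows down regression \cite{ssv}. We work in the batch setting, where the objective can be evaluated again at any point.

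\subsection{Previous work related to memory in convex optimization}
In the model of \cite{ws}, solving \eqref{eq:problem} requires $\Omega(d\log(1/\epsilon))$ bits, whatever the number of queries. Marsden et al.\ \cite{mssv} proved the first trade-off between memory and queries, and it was strengthened in \cite{bzjlow,cp,mns}. These lower bounds are fixed polynomials in $d$. Much stronger ones are known for finding a point in a convex set with a separation oracle \cite{blanchard,yb}. On the algorithmic side, the closest result is the recursive cutting plane method of \cite{bzjalg}, which makes $(d\log(1/\epsilon))^{O(d)}$ queries with linear memory.

\subsection{Previous work related to our technique}
Blanchard \cite[Section 3.1]{blanchard} observes that one stored point, at which many affine pieces meet, gives renewed access to all of them. He presents this as an obstacle to proving lower bounds. Our keys exploit a version of this effect that holds for every convex body.

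Several of our ingredients are standard. Optimization through successive rounding of convex bodies is classical \cite{gls}, as is building a metric from subgradients \cite{shor}. Obtaining subgradients from a membership oracle by finite differences at random points is the approach of \cite{lsv}. We select vectors with the barycentric spanner algorithm of \cite{ak}, and save randomness by two-point sampling \cite{cg}. The random walk is modeled on the edge walk of Lovett and Meka \cite{lm}. We compute determinants by modular arithmetic, in the spirit of \cite{lny}. Recomputing matrix entries instead of storing them is common in space-bounded computation (cf.\ \cite{sz}).

\section{Rounding by recomputation \textmd{(reRound)}}\label{sec:algo}
\subsection{Background}
We work with the epigraph of $f$, in dimension $n=d+1$. We write $|\cdot|$ for the Euclidean norm, $\B$ for the unit ball, and $e_1,\dots,e_n$ for the standard basis. Logarithms are to base $2$. For $\epsilon\in(0,1)$, set $L=\log(4d/\epsilon)$ and $\ell=\log(dL)$. Let $\lambda$ be the smallest power of two such that
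\[
\lambda\ge\max\big\{(2n)^{20},\,2^{\sqrt{L\ell}}\big\}.
\]
Let $\rho=\lambda^4$, and let $q$ be the smallest prime exceeding $\rho^{20}$.

For a vector or matrix $y$, we denote by $[y]$ the result of rounding each entry towards zero to a multiple of $1/q$. For a vector $b\ne0$, put $\bar b=b/\|b\|_1$ and $\tilde b=[\bar b]$. Then $|\tilde b|\le1$ and $|\tilde b-\bar b|\le\sqrt n/q$. A vector has \emph{size} $B$ if it is an integer vector divided by a positive integer, where all these integers have at most $B$ bits. It is \emph{short} if it has size $O(\log\rho)$. All implied constants are absolute.

Let $K$ be a compact convex set with $\B\subseteq K\subseteq\rho\B$. Its gauge $h(z)=\min\{t\ge0:z\in tK\}$ is convex, positively homogeneous and $1$-Lipschitz. Every subgradient $g\in\partial h(z)$ satisfies
\begin{equation}\label{eq:subgrad}
|g|\le1,\qquad \ip gz=h(z),\qquad \ip gy\le h(y)\ \text{ for all } y.
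\end{equation}
Let $\hat h(z)=\lceil q^2h(z)\rceil/q^2$. For short $z\neq0$, bisection finds the least positive integer $k$ with $q^2z/k\in K$. Thus $\hat h(z)$ is computed exactly by $O(\log\rho)$ membership queries at short points. Define
\[
a_i^+(z)=q\big(\hat h(z+e_i/q)-\hat h(z)\big),\qquad
a_i^-(z)=q\big(\hat h(z)-\hat h(z-e_i/q)\big).
\]
We call $z$ \emph{regular} if $a_i^+(z)-a_i^-(z)\le\rho^{-10}$ for all $i$. We set $a(z)=(a_1^+(z),\dots,a_n^+(z))$ if $z$ is regular, and $a(z)=0$ otherwise. The vector $a(z)\in\Z^n/q$ is a deterministic function of $z$ and $K$. Finally, let $\Gamma=\{0,1/q,\dots,(q-1)/q\}^n$.

\subsection{Keys}
Let $S=-S$ be a compact convex set with $\B\subseteq S\subseteq\rho\B$, and define $a(\cdot)$ from its gauge. For a short point $x\in\Z^n/q$ and seeds $u,v\in\{0,\dots,q-1\}^n$, put
\[
\xi_t=\frac{(u+tv)\bmod q}{q}\in\Gamma,\qquad t=0,\dots,q-1.
\]
The \emph{candidates} are the $n+q$ vectors
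\[
e_1,\ \dots,\ e_n,\qquad \rho\,a(x+\xi_0),\ \dots,\ \rho\,a(x+\xi_{q-1}).
\]
A \emph{key} consists of $x,u,v$ and the indices of $n$ linearly independent candidates. It occupies $O(n\log\rho)$ bits. It defines the matrix $M$ whose rows are these candidates, together with
\begin{equation}\label{eq:WA}
W=\Big[\frac{M^{-1}}{8n}\Big],\qquad A=\frac{\lambda}{10n^3}\,W.
\end{equation}
We denote the columns of $W$ by $w_1,\dots,w_n$. None of these matrices is ever stored. An entry is recomputed from the key and the membership oracle each time it is needed.

\subsection{Update rule and pseudocode}
Algorithm \ref{alg:sub} lists three subroutines. In each, $\hat h$ and $a$ refer to the set passed as the argument. \textsc{Maximize} is a slow subgradient method for linear optimization. \textsc{FindKey} is the random walk. \textsc{Round} reduces a general set to a symmetric one by searching for a good center. It uses the constants
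\[
N=n\log\rho,\qquad \alpha=\frac1{6N},\qquad D=18N.
\]

\begin{algorithm}[t]
\caption{Subroutines}\label{alg:sub}
\begin{algorithmic}
\Procedure{Maximize}{$K,b$}
\State Set $\eta=\rho^{-3}$ and $y=0$.
\For{$16\rho^8+1$ steps}
\If{$\hat h(y)\le1+\eta$}
\State Save $y$ as $y_{\rm best}$ if $\ip{\tilde b}{y}$ is the largest so far in this branch. Set $y\gets y+\frac\eta8\tilde b$.
\Else
\State Draw $\xi\in\Gamma$ uniformly until $z=\rho^4y+\xi$ is regular. Set $y\gets y-\frac\eta8a(z)$.
\EndIf
\EndFor
\State \Return $y_{\rm best}/(1+\eta)$.
\EndProcedure
\Statex
\Procedure{FindKey}{$S$}
\Loop
\State Set $x=0$.
\For{$\rho$ steps}
\State Draw fresh independent uniform seeds $u,v$. Select the candidates $e_1,\dots,e_n$.
\State While replacing a row of $M$ by a candidate more than doubles $|\det M|$, do so.
\State If $\hat h(w_i)\le5n^2/\lambda^2$ for all $i$, \Return the key.
\State Set $x\gets x\pm w_i$, with an independent uniform index $i$ and sign.
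\EndFor
\EndLoop
\EndProcedure
\Statex
\Procedure{Round}{$K$}
\State Set $c=0$.
\Loop
\State Call \textsc{FindKey} on $S_c=(K-c)\cap(c-K)$, discarding any earlier key from this loop.
\State For each row $b$ of $M$ or of $-M$, in turn, compute $x=\textsc{Maximize}(K,b)$.
\State If some such $x$ has $\ip b{x-c}\ge2\rho D$, set $c\gets[c+\alpha(x-c)]$ for the first one.
\State Otherwise, \Return $c$ and the key.
\EndLoop
\EndProcedure
\end{algorithmic}
\end{algorithm}

Algorithm \ref{alg:main} starts from a scaled and truncated epigraph,
\begin{equation}\label{eq:K0}
K_0=\big\{(2\theta,\,2t-4):\ |\theta|\le1,\ f(\theta)\le t\le3\big\}.
\end{equation}
Each stage changes coordinates and then cuts the set down to a neighborhood of the optimum. A membership query to $K_j$ is answered recursively, through queries to $K_{j-1}$.

\begin{algorithm}[t]
\caption{The reRound algorithm}\label{alg:main}
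\begin{algorithmic}
\State {\bfseries Initialization:} $K_0$ as in \eqref{eq:K0}, $b_0=-e_n$, and $J=\lceil2\log(4/\epsilon)/\log\lambda\rceil$.
\For{$j=1,\dots,J$}
\State Obtain a center $c_j$ and a key from $\textsc{Round}(K_{j-1})$. Let $A_j$ be its matrix in \eqref{eq:WA}.
\State Let $K_j'=A_j^{-1}(K_{j-1}-c_j)$. Compute $b_j=A_j^{\top}b_{j-1}$, and discard $b_{j-1}$.
\State Set $c_j'=(1-1/\lambda)\,\textsc{Maximize}(K_j',b_j)$.
\State Let $U_j(y)=c_j+A_j(c_j'+y)$ and $K_j=\{y:\ U_j(y)\in K_{j-1},\ \ip{\tilde b_j}{y}\ge-2\}$.
\State Store $c_j$, $c_j'$, $\tilde b_j$ and the key.
\EndFor
\State {\bfseries Output:} $(\theta,t)$ such that $(2\theta,2t-4)=U_1\circ\dots\circ U_J(0)$.
\end{algorithmic}
\end{algorithm}

\section{Main results for the reRound algorithm}\label{sec:results}
\paragraph{Map of the results:}
Theorem \ref{thm:main} bounds the error, the memory and the number of queries. It rests on two geometric statements. Proposition \ref{prop:key} shows that the walk finds a good key for a symmetric set, and Proposition \ref{prop:round} removes the symmetry.

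\subsection{Assumptions}
\begin{description}
\item[(A1)] The function $f$ is convex and continuous on the unit ball of $\R^d$, with values in $[-1,1]$.
\item[(A2)] Given rational $\theta$ and $t$ with $|\theta|\le1$, an oracle reports whether $f(\theta)\le t$.
\end{description}
The first-order oracle of \cite{ws,mssv,mns} returns $f(\theta)$ and a subgradient, so it supplies (A2). A $1$-Lipschitz convex function satisfies (A1) after subtracting $\lfloor f(0)\rfloor$ and halving.\footnote{Two bits suffice for this, since $f(\theta)-\lfloor f(0)\rfloor\in[-1,2)$ is determined by $f(\theta)$ and $\lfloor f(0)\rfloor\bmod4$.} Those works count only the memory kept between queries. We count all the workspace of the algorithm, including any random bits that it reuses.

\subsection{Non-asymptotic bounds}
\begin{theorem}[\textit{Memory and query bounds for reRound}]\label{thm:main}
There is an absolute constant $C$ with the following property. Assume (A1)--(A2), and let $d\ge1$, $\epsilon\in(0,1)$ and $L=\log(4d/\epsilon)$. With probability one, Algorithm \ref{alg:main} stops and returns $(\theta,t)$ with $|\theta|\le1$ and
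\[
f(\theta)\le t\le\min f+\epsilon.
\]
It uses at most $CdL$ bits of memory. Its expected number of queries and its expected running time are at most
\begin{equation}\label{eq:queries}
2^{\,C\sqrt{L\log(dL)}}.
\end{equation}
\end{theorem}
\begin{proof}
The proof is given in Section \ref{sec:proof-main}.
\end{proof}

\begin{remark}\textbf{\textit{(Dependence on the accuracy)}}
For $a\in(0,1]$, we have $C\sqrt{L\ell}\le aL/2+C^2\ell/(2a)$. Hence \eqref{eq:queries} is at most $C_a\,d^{O(1/a)}\epsilon^{-a}$, where $C_a$ depends only on $a$. The memory matches the lower bound of \cite{ws} up to a constant when $\epsilon\le1/\sqrt d$. For larger $\epsilon$, gradient descent already has optimal query complexity on Lipschitz functions.
\end{remark}

\begin{remark}\textbf{\textit{(Dependence on the conditioning)}}
Suppose that $f(\theta)-f(\theta^*)\ge\mu|\theta-\theta^*|^2$, where $\theta^*$ is the minimizer. Running reRound with accuracy $\mu\epsilon^2$ gives $|\theta-\theta^*|\le\epsilon$. The cost is then sub-polynomial in both $1/\mu$ and $1/\epsilon$.
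\end{remark}

\begin{remark}\textbf{\textit{(High probability bound)}}
Restart the algorithm whenever it exceeds twice the bound \eqref{eq:queries}. By Markov's inequality, at most $\lceil\log(1/\delta)\rceil$ runs are needed, with probability at least $1-\delta$.
\end{remark}

\subsection{Rounding bounds}
In the next statements, a procedure is \emph{admissible} if it uses $O(n\log\rho)$ bits, queries its set only at short points, and has expected running time and query count $\rho^{O(1)}$.

\begin{proposition}[\textit{Keys for symmetric sets}]\label{prop:key}
Let $S=-S$ be compact and convex with $\B\subseteq S\subseteq\rho\B$, and let $h$ be its gauge. Then \textsc{FindKey} is admissible, and the key that it returns satisfies
\begin{enumerate}
\item[(a)] $\|My\|_\infty\le2\rho$ for all $y\in S$,
\item[(b)] $\|z\|_\infty\le16n\|MWz\|_\infty$ for all $z\in\R^n$,
\item[(c)] $h(Wz)\le5n^3|z|/\lambda^2$ for all $z\in\R^n$.
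\end{enumerate}
Given the key, any entry of $W$ can be computed deterministically with $O(n\log\rho)$ bits and $(n\log\rho)^{O(1)}$ queries at short points.
\end{proposition}

Since $\lambda^2=\sqrt\rho$, the set $W^{-1}S$ has aspect ratio $n^{O(1)}\sqrt\rho$. Finding the key costs a power of $\rho$, while using it costs only a power of $n\log\rho$. The first cost is paid once per stage, and only the second compounds across stages. Balancing the two gives the square root in \eqref{eq:queries}.

\begin{proposition}[\textit{Keys for general sets}]\label{prop:round}
Let $K$ be compact and convex with $2\B\subseteq K\subseteq\rho\B$. Then \textsc{Round} is admissible. It returns a short center $c$ and a key for $S_c$, such that $A$ is invertible and
\[
2\lambda\B\ \subseteq\ A^{-1}(K-c)\ \subseteq\ \tfrac{\rho}{2}\B.
\]
\end{proposition}
These propositions are proved in Sections \ref{sec:proof-key} and \ref{sec:proof-round}.

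\section{Recent works: A comparison}\label{sec:compare}
\begin{itemize}
\item For $e^{-\Omega(d\log d)}<\epsilon\le1/\sqrt d$, Yu and Blanchard \cite{yb} report that gradient descent and cutting planes were the only known algorithms in the trade-off between memory and queries. Theorem \ref{thm:main} improves on gradient descent for all $d\ge2$ and $\epsilon\le d^{-k_0}$, where $k_0$ is an absolute constant. It also improves on the bound $(d\log(1/\epsilon))^{O(d)}$ of \cite{bzjalg} whenever $\log(1/\epsilon)=o(d^2\log d)$.

\item Blanchard \cite[Theorem 2]{blanchard} considers feasibility with $e^{-d^{o(1)}}\le\epsilon\le1/\sqrt d$. For $\delta\in[0,1/4]$, he shows that a randomized algorithm needs either $d^{1+\delta}$ bits or $d^{-2\delta}\epsilon^{-2(1-4\delta)+o(1)}$ queries. He leaves the case of optimization open. Theorem \ref{thm:main} shows that no such bound holds there. For example, at $\epsilon=d^{-\log d}$ and with $O(d\log(1/\epsilon))$ bits, feasibility needs $d^{\Omega(\log d)}$ queries, while optimization needs only $d^{O(\sqrt{\log d})}$. Without a memory constraint, both problems have query complexity $\Theta(d\log(1/\epsilon))$.

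\item There is no conflict with the lower bounds of \cite{blanchard,yb}. A separation oracle may return any valid hyperplane, and no interior point is known in advance. Function values, in contrast, provide nested level sets, in each of which we can keep an interior point.

\item Menart, Nikolov and Shamir \cite{mns} prove that randomized optimization with $m$ bits needs $\tilde\Omega(d^2/\sqrt m)$ queries at inverse polynomial accuracy. A polynomial overhead in $d$ relative to cutting planes is therefore unavoidable. We have not tried to optimize ours.
\end{itemize}

\section{Convergence proofs}\label{sec:proofs}
We use $n\ge2$, $\rho\ge(2n)^{80}$ and $q>\rho^{20}$ without further mention to absorb rounding errors.

\subsection{Auxiliary results}
\begin{lemma}\label{lem:normal}
Let $h$ be the gauge of a compact convex set $K$ with $\B\subseteq K\subseteq\rho\B$.
\begin{enumerate}
\item[(i)] If $z$ is regular and $g\in\partial h(z)$, then $|a(z)-g|\le\rho^{-9}$. In particular, $|a(z)|\le2$ for every $z$.
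\item[(ii)] For every $x$, at most a fraction $\rho^{-9}$ of the points of $x+\Gamma$ are not regular.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\Delta_i^\pm(z)$ be defined like $a_i^\pm(z)$, with $h$ in place of $\hat h$. Then $|\Delta_i^\pm-a_i^\pm|\le1/q$, and convexity gives $\Delta_i^-\le g_i\le\Delta_i^+$. At a regular point, it follows that $|a_i^+-g_i|\le\rho^{-10}+1/q$ for each $i$. This proves (i).

If the test for coordinate $i$ fails at $z$, then $\Delta_i^+(z)-\Delta_i^-(z)\ge\rho^{-10}/2$. Consider the $q$ points of $x+\Gamma$ on a line parallel to $e_i$. The differences $\Delta_i^+-\Delta_i^-$ at these points are non-negative. Their sum telescopes, and is at most $2$ because $h$ is $1$-Lipschitz. So the test fails at no more than $4\rho^{10}$ of them. Summing over $i$ bounds the fraction in (ii) by $4n\rho^{10}/q\le\rho^{-9}$.
\end{proof}

\begin{lemma}\label{lem:det}
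Let $M$ be an $n\times n$ matrix with entries in $\Z/q$ and rows of norm at most $2\rho$, whose entries are available on request. Then $\det M$, and any entry of $M^{-1}$ if it exists, can be computed exactly with $O(n^5)$ requests and $O(n\log\rho)$ bits.
\end{lemma}
\begin{proof}
The integer matrix $X=qM$ has $|\det X|\le(2\rho q)^n$ by Hadamard's inequality. Hence $\det X$ is determined by its residues modulo the first $n+1$ primes above $2\rho q$. These primes have $O(\log\rho)$ bits, and are found once and stored.

Fix one such prime $p$. For each $i$, compute $Xe_i,\dots,X^ne_i$ modulo $p$ in turn, holding two vectors at a time. This accumulates the traces of $X,\dots,X^n$ modulo $p$ with $n^4$ requests. Since $p>n$, Newton's identities give $\det X\bmod p$. The residues are combined by the Chinese remainder theorem, using integers of $O(n\log\rho)$ bits. Cofactors are computed in the same way, and Cramer's rule gives the entries of the inverse.
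\end{proof}

\begin{lemma}\label{lem:max}
Let $K$ be compact and convex with $\B\subseteq K\subseteq\rho\B$, and let $b\ne0$. Given $\tilde b$, \textsc{Maximize} is admissible. It returns a short $x\in K$ with $\ip{\bar b}{x}\ge\max_{y\in K}\ip{\bar b}{y}-1/\rho$.
\end{lemma}
\begin{proof}
The iterates lie in $\frac{\eta}{8q}\Z^n$ and have norm $\rho^{O(1)}$, so they are short. Admissibility follows from Lemma \ref{lem:normal}(ii).

Let $x^*$ maximize $\ip{\tilde b}{\cdot}$ over $K$. Suppose that $\ip{\tilde b}{x^*-y}\ge\eta/2$ whenever the first branch is taken. We show by induction that each step decreases $|y-x^*|^2$ by at least $\eta^2/16$, so that $|y-x^*|\le\rho$ throughout.

In the second branch, let $g\in\partial h(z)$. By \eqref{eq:subgrad}, we have $\ip g{x^*}\le1$ and
\[
\ip gy=\rho^{-4}\big(h(z)-\ip g\xi\big)\ge h(y)-2\sqrt n\rho^{-4}\ge1+\eta-q^{-2}-2\sqrt n\rho^{-4}.
\]
Lemma \ref{lem:normal}(i) and $|y-x^*|\le\rho$ then give $\ip{a(z)}{y-x^*}\ge\eta/2$. Thus, in both branches, $y$ moves by $\eta p/8$ for a vector $p$ with $|p|\le2$ and $\ip p{x^*-y}\ge\eta/2$. The squared distance falls by at least $\eta^2/8-\eta^2/16$, as claimed.

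This cannot happen $16\rho^8+1$ times. Therefore $\ip{\tilde b}{x^*-y_{\rm best}}<\eta/2$. Since $h(y_{\rm best})\le1+\eta$, the output lies in $K$. The division by $1+\eta$ loses at most $\eta\rho$ in value, and replacing $\tilde b$ by $\bar b$ loses at most $2\rho\sqrt n/q$. The total loss is below $1/\rho$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:key}}\label{sec:proof-key}
\begin{proof}
\noindent{\bf Step 1: (Properties of the selected rows)}

Every candidate has norm at most $2\rho$, and is computed by $O(n\log\rho)$ queries at short points. Lemma \ref{lem:det} therefore gives the claim on recomputing the entries of $W$.

The quantity $|\det M|$ starts at $1$ and never exceeds $(2\rho)^n$. So a step of the walk makes at most $n\log(2\rho)$ replacements. Trying all rows and candidates takes $\rho^{O(1)}$ operations and $O(n\log\rho)$ bits.

Let $p_1,\dots,p_n$ be the columns of $M^{-1}$ once the replacements have ended. Replacing row $i$ by a vector $b$ multiplies the determinant by $\ip b{p_i}$. Hence $|\ip b{p_i}|\le2$ for every candidate $b$, that is,
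\begin{equation}\label{eq:flat}
\|p_i\|_\infty\le2,\qquad|\ip{a(x+\xi_t)}{p_i}|\le2/\rho\quad\text{for all } i \text{ and } t.
\end{equation}
In particular, $\|w_i\|_\infty\le1/(4n)$.

We now check (a)--(c). Let $y\in S$. For a row $e_i$, we have $|y_i|\le\rho$. A row $\rho a(z)$ is non-zero, so $z$ is regular. For $g\in\partial h(z)$, symmetry and \eqref{eq:subgrad} give $|\ip gy|\le1$. Thus $|\ip{a(z)}y|\le1+\rho^{-8}\le2$, which proves (a).

The columns of $W-M^{-1}/(8n)$ have norm at most $\sqrt n/q$. So every entry of $8nMW-I$ is at most $16n^{3/2}\rho/q\le1/(2n)$ in absolute value, which proves (b).

Property (c) follows from the stopping test, because $h(Wz)\le\|z\|_1\max_ih(w_i)$ and $h\le\hat h$.

It remains to prove that a walk of $\rho$ steps passes the test with probability at least $1/2$. For this purpose, let the walk continue for all $\rho$ steps, even if the test is passed. Denote its positions by $x_0=0,x_1,\dots,x_\rho$, and the columns computed at $x_k$ by $w_{k,1},\dots,w_{k,n}$.

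\medskip
\noindent{\bf Step 2: (The pseudo-random points represent the whole grid)}

At a position $x$ of the walk, define
\[
\Sigma=\avg_{\xi\in\Gamma}a(x+\xi)a(x+\xi)^\top,\qquad
\hat\Sigma=\frac1q\sum_{t=0}^{q-1}a(x+\xi_t)a(x+\xi_t)^\top.
\]
The seeds are drawn after $x$ is fixed, and $q$ is prime. So the points $\xi_t$ are uniform on $\Gamma$ and pairwise independent, given the past. Since $|a|\le2$, we get $\E\|\hat\Sigma-\Sigma\|_F^2\le16/q$.

Let $\mathcal G$ be the event that $\|\hat\Sigma-\Sigma\|_F\le1/(n\rho^2)$ at all $\rho$ steps. By Markov's inequality and a union bound,
\begin{equation}\label{eq:good}
\mathbb P(\mathcal G^c)\le16n^2\rho^5/q\le\rho^{-2}.
\end{equation}
On $\mathcal G$, the bounds \eqref{eq:flat} give, at every step and for every $i$,
\begin{equation}\label{eq:flatall}
\avg_{\xi\in\Gamma}\ip{a(x+\xi)}{p_i}^2
\le p_i^\top\hat\Sigma p_i+\frac{|p_i|^2}{n\rho^2}\le\frac8{\rho^2}.
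\end{equation}
The dependence of $p_i$ on the seeds causes no difficulty, because $\mathcal G$ controls all directions at once.

\medskip
\noindent{\bf Step 3: (The walk stays in a bounded level set)}

Let $\Gamma_0$ consist of the points of $\Gamma$ whose coordinates all lie in $[\frac1{4n},1-\frac1{4n})$. It contains a fraction at least $(1-\frac1{2n}-\frac1q)^n\ge\frac13$ of $\Gamma$. Moreover, $\Gamma_0\pm w_i\subseteq\Gamma$, since $w_i\in\Z^n/q$ and $\|w_i\|_\infty\le1/(4n)$. Define
\[
F(x)=\avg_{\xi\in\Gamma_0}h(x+\xi),\qquad\text{so that }|F(x)-h(x)|\le\sqrt n.
\]
Choose a subgradient $g(z)\in\partial h(z)$ at each point $z$. For $w=\pm w_i$, convexity gives
\[
F(x+w)-F(x)\le\avg_{\xi\in\Gamma_0}\ip{g(x+w+\xi)}w\le3\avg_{\xi\in\Gamma}|\ip{g(x+\xi)}{w_i}|.
\]
By Lemma \ref{lem:normal}, the average of $|g-a|$ over $x+\Gamma$ is at most $2\rho^{-9}$. Also, $|w_i|\le1$ and $|w_i-p_i/(8n)|\le\sqrt n/q$. On $\mathcal G$, we conclude from \eqref{eq:flatall} and the Cauchy--Schwarz inequality that
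\[
F(x+w)-F(x)\le3\Big(2\rho^{-9}+\frac{2\sqrt n}q+\frac{\sqrt8}{8n\rho}\Big)\le\frac1\rho.
\]
Summing over the steps gives $F(x_\rho)\le F(0)+1$. Hence $h(x_\rho)\le2\sqrt n+1\le3\sqrt n$ on $\mathcal G$. In every case, $h(x_\rho)\le|x_\rho|\le\rho$. Together with \eqref{eq:good}, this yields
\begin{equation}\label{eq:confined}
\E\,h(x_\rho)^2\le10n.
\end{equation}

\medskip
\noindent{\bf Step 4: (A confined martingale must take small steps)}

By John's theorem for symmetric convex bodies \cite{john}, there is a norm $\|\cdot\|_\circ$ induced by an inner product such that $\|y\|_\circ\le h(y)\le\sqrt n\|y\|_\circ$ for all $y$. This norm is used only in the analysis. The random signs make $(x_k)$ a martingale, so its increments are orthogonal, and
\[
\E\|x_\rho\|_\circ^2=\sum_{k=0}^{\rho-1}\frac1n\sum_{i=1}^n\E\|w_{k,i}\|_\circ^2.
\]
Combining this identity with \eqref{eq:confined}, we obtain
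\[
\E\sum_{k=0}^{\rho-1}\sum_{i=1}^nh(w_{k,i})^2\le10n^3.
\]
With probability at least $1/2$, the double sum is at most $20n^3$. In that case, some step $k$ has $h(w_{k,i})^2\le20n^3/\rho$ for all $i$. At this step,
\[
\hat h(w_{k,i})\le\sqrt{20}\,n^{3/2}/\lambda^2+q^{-2}\le5n^2/\lambda^2,
\]
and the test is passed. The expected number of walks is thus at most two, and \textsc{FindKey} is admissible.
\end{proof}

\subsection{Proof of Proposition \ref{prop:round}}\label{sec:proof-round}
\begin{proof}
\noindent{\bf Step 1: (Each move of the center doubles a volume)}

We have $S_0\supseteq2\B$. For every $c$, we also have $S_c\subseteq\rho\B$, since $y\in S_c$ means that both $c+y$ and $c-y$ lie in $K$.

Suppose that $\B\subseteq S_c$, and that the center moves from $c$ to $c^+=[c+\alpha\zeta]$, where $\zeta=x-c$ and $x\in K$. We claim that
\begin{equation}\label{eq:grow}
S_{c^+}\supseteq(1-3\alpha)S_c+\{t\alpha\zeta:|t|\le1\}.
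\end{equation}
The rounding error $c^+-c-\alpha\zeta$ has norm at most $\sqrt n/q\le\alpha$, so it lies in $\alpha S_c$. Thus, for $y\in S_c$ and $|t|\le1$, there is $y'\in S_c$ such that
\[
c^++(1-3\alpha)y+t\alpha\zeta=(1-2\alpha)(c+y')+(1+t)\alpha x+(1-t)\alpha c.
\]
This is a convex combination of points of $K$. The right side of \eqref{eq:grow} is symmetric, so the claim follows.

By Proposition \ref{prop:key}(a) and the rule for moving, the gauge of $S_c$ at $\zeta$ is at least $D$. By symmetry, every chord of $(1-3\alpha)S_c$ parallel to $\zeta$ then has length at most $2|\zeta|/D$. Adding the segment in \eqref{eq:grow} lengthens each such chord by $2\alpha|\zeta|$, and so multiplies its length by at least $1+\alpha D=4$. Hence
\[
\vol(S_{c^+})\ge4(1-3\alpha)^n\vol(S_c)\ge2\vol(S_c).
\]
After $k\le N$ moves, \eqref{eq:grow} gives $S_c\supseteq2(1-3\alpha)^k\B\supseteq\B$, so the hypothesis of this step persists. After $N$ moves, the volume would be at least $2^{N+n}\vol(\B)>\vol(\rho\B)$, which is impossible. There are therefore fewer than $N$ moves. Every center lies in $K\cap(\Z^n/q)$, and so is short. Admissibility follows from Proposition \ref{prop:key} and Lemma \ref{lem:max}.

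\medskip
\noindent{\bf Step 2: (The two inclusions)}

Consider the returned center and key. Proposition \ref{prop:key}(b) shows that $A$ is invertible. If $|z|\le2\lambda$, then Proposition \ref{prop:key}(c) and \eqref{eq:WA} give $Az\in S_c\subseteq K-c$. This is the first inclusion.

Since no move was made, Lemma \ref{lem:max} shows that every $x\in K$ satisfies
\[
\|M(x-c)\|_\infty\le2\rho D+2\sqrt n\le3\rho D.
\]
Here we used that each row of $M$ has $\ell_1$-norm at most $2\rho\sqrt n$. If $x-c=Az$, then Proposition \ref{prop:key}(b) gives
\[
|z|\le\sqrt n\cdot16n\cdot\frac{10n^3}\lambda\cdot3\rho D
=\frac{34560\,n^{11/2}\log\lambda}{\lambda}\,\rho\le\frac\rho2,
\]
where we used $D=72n\log\lambda$ and $\lambda\ge(2n)^{20}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:proof-main}
\begin{proof}
\noindent{\bf Step 1: (Progress in one stage)}

We prove the following three statements by induction on $j$.
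\begin{enumerate}
\item[(i)] $K_j$ is compact and convex, and $2\B\subseteq K_j\subseteq\rho\B$.
\item[(ii)] The set $U_1\circ\dots\circ U_j(K_j)\subseteq K_0$ contains a maximizer of $\ip{b_0}\cdot$ over $K_0$.
\item[(iii)] The values of $\ip{b_0}\cdot$ on this set lie in an interval of length $8\lambda^{-j/2}$.
\end{enumerate}
For $j=0$, they follow from (A1) and \eqref{eq:K0}. Assume them for $j-1$. Proposition \ref{prop:round} gives $2\lambda\B\subseteq K_j'\subseteq\frac\rho2\B$. In the coordinates of $K_j'$, and in those of $K_j$, the objective equals $\ip{b_j}\cdot$ plus a constant. Let $\hat x\in K_j'$ be the output of \textsc{Maximize}, and note that
\[
K_j=(K_j'-c_j')\cap\{y:\ip{\tilde b_j}y\ge-2\}.
\]

If $|y|\le2$, then $c_j'+y=(1-1/\lambda)\hat x+(\lambda y)/\lambda\in K_j'$ and $\ip{\tilde b_j}y\ge-2$. Also $c_j'\in K_j'$, so $K_j'-c_j'\subseteq\rho\B$. This proves (i).

On $\rho\B$, the functions $\ip{\tilde b_j}\cdot$ and $\ip{\bar b_j}\cdot$ differ by at most $1$. A maximizer $x^*$ of $\ip{\bar b_j}\cdot$ over $K_j'$ satisfies $\ip{\bar b_j}{x^*-c_j'}\ge0$. Hence $x^*-c_j'\in K_j$, which proves (ii).

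Let $\omega$ be the length of the range of $\ip{\bar b_j}\cdot$ on $K_j'$, and let $V$ be its maximum. Then $0\le V\le\omega$ and $\omega\ge4\lambda|\bar b_j|\ge4\lambda/\sqrt n$. By Lemma \ref{lem:max}, each $y\in K_j$ satisfies
\[
-3\le\ip{\bar b_j}y\le V-(1-1/\lambda)(V-1/\rho)\le\omega/\lambda+1.
\]
The new range has length at most $4+\omega/\lambda\le(\sqrt n+1)\omega/\lambda\le\omega/\sqrt\lambda$. This proves (iii).

Since $0\in K_J$, the output corresponds to a point of $K_0$. By (ii) and (iii),
\[
f(\theta)\le t\le\min f+4\lambda^{-J/2}\le\min f+\epsilon.
\]

\medskip
\noindent{\bf Step 2: (Counting the queries)}

To decide whether $y\in K_j$, we test the stored inequality, compute $U_j(y)$ exactly, and ask whether $U_j(y)\in K_{j-1}$. Computing $U_j(y)$ requires the $n^2$ entries of $A_j$. They are rebuilt through queries to $(K_{j-1}-c_j)\cap(c_j-K_{j-1})$, each of which amounts to two queries to $K_{j-1}$ at short points. This computation is deterministic, so it produces the same matrix every time.

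By Proposition \ref{prop:key}, a query to $K_j$ or $K_j'$ therefore costs at most $\Psi=(n\log\rho)^{O(1)}$ queries to $K_{j-1}$. A query to $K_0$ costs at most one call to the oracle. Whatever happened earlier, stage $j$ makes $\rho^{O(1)}$ queries to $K_{j-1}$ in expectation. Including the computation of the output, the expected total is at most $J\rho^{O(1)}\Psi^J$.

We have $\log d\le\min\{L,\ell\}$ and $1\le\ell\le2L$. Consequently,
\begin{equation}\label{eq:orders}
\log\rho=\Theta(\sqrt{L\ell}),\qquad J=O(\sqrt{L/\ell}),\qquad\log\Psi=O(\ell).
\end{equation}
The expected total is thus $2^{O(\sqrt{L\ell})}$.

\medskip
\noindent{\bf Step 3: (Counting the bits)}

The data stored for all stages occupy $O(Jn\log\rho)$ bits. So does the current vector $b_j$, since the entries of each $A_j$ are short and have a common denominator. The active subroutine uses $O(n\log\rho)$ bits. It remains to bound the workspace of the recursive queries.

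Choose $s=O(\log\rho)$ such that all the short vectors above have size $s$, and such that each map $U_j$ increases size by at most $s$. For $B\ge s$, let $m_j(B)$ be the workspace needed for a query of size $B$ to $K_j$, including the query itself. We have $m_0(B)\le C_1nB$ for a constant $C_1$.

While computing $U_j(y)$, we hold $y$, the partial result and the workspace for one entry of $A_j$. During this time, all queries to $K_{j-1}$ have size $s$. Afterwards we erase everything except $U_j(y)$, which becomes the query to $K_{j-1}$. For $C_1$ large enough, it follows that
\[
m_j(B)\le\max\big\{C_1n(B+s)+m_{j-1}(s),\ m_{j-1}(B+s)\big\}.
\]
Induction gives $m_j(B)\le C_1n(B+2js)$. Queries to $K_j'$ and the computation of the output obey the same bound. By \eqref{eq:orders}, the total memory is $O(Jn\log\rho)=O(dL)$.

All arithmetic is on integers of $O(dL)$ bits. Apart from its recursive calls, each simulated query takes $(dL)^{O(1)}=2^{O(\ell)}$ operations. So the count in Step 2 also bounds the running time, after enlarging $C$.
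\end{proof}

\section{Application to batch data}\label{sec:batch}
Suppose that $f$ is an average of $T$ convex losses, one for each sample in a read-only batch. One sequential pass evaluates $f$, and so Theorem \ref{thm:main} gives the following.

\begin{corollary}\label{cor:batch}
Assume (A1). Suppose that $f(\theta)$ can be compared exactly with $t$ in one pass and $m$ bits of workspace, whenever $(\theta,t)$ has size $O(L)$. Then \eqref{eq:problem} can be solved with $O(dL)+m$ bits and an expected number of passes at most \eqref{eq:queries}, which does not depend on $T$.
\end{corollary}

As an example, consider batch control from transitions $(s_i,a_i,r_i,s_i')$, with finitely many actions, features $|\phi(s,a)|\le1$, rewards $|r_i|\le1$ and a discount factor $\beta\in[0,1)$. Following the linear programming approach \cite{dfvr,dfm}, penalize violations of the Bellman inequalities with an integer weight $\kappa\ge1$:
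\[
f(\theta)=\frac1{(1+3\kappa)T}\sum_{i=1}^T\Big(\theta^\top\phi(s_i,a_i)
+\kappa\big(r_i+\beta\max_{a}\theta^\top\phi(s_i',a)-\theta^\top\phi(s_i,a_i)\big)_+\Big).
\]
This function satisfies (A1), and it is neither quadratic nor smooth. If the data and $\beta$ are multiples of $2^{-B}$, then the exact running sum takes $O(L+B+\log(\kappa T))$ bits. Corollary \ref{cor:batch} applies with no assumption on the eigenvalues of the feature matrix. It uses the data only through values of $f$, and methods tailored to a particular loss may need fewer passes.

\section{Extension to membership oracles}\label{sec:member}
\begin{corollary}
Let $K\subset\R^d$ be compact and convex, with $r\B\subseteq K\subseteq\B$ for some $r=2^{-k}$. Let $\epsilon\in(0,1)$ and $L=\log(4d/(r\epsilon))$. Let $b$ be a vector of size $O(L)$ with $|b|\le1$. A point $x\in K$ with $\ip bx\ge\max_{y\in K}\ip by-\epsilon$ can be found with $O(dL)$ bits and an expected number of membership queries at most \eqref{eq:queries}.
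\end{corollary}
\begin{proof}
Let $h$ be the gauge of $K$. The function $f(\theta)=r\big((h(\theta)-1)_+-\ip b\theta\big)$ satisfies (A1), and $\min f\le-r\max_{y\in K}\ip by$. Put $\sigma=t/r+\ip b\theta$. Then $f(\theta)\le t$ if and only if $\sigma\ge0$ and $\theta/(1+\sigma)\in K$, so one membership query supplies (A2).

Apply Theorem \ref{thm:main} with accuracy $r\epsilon$, and set $x=\theta/(1+\sigma)$ for its output $(\theta,t)$. Then $x\in K$, and
\[
\ip bx=\ip b\theta-\sigma\ip bx\ge\ip b\theta-\sigma=-t/r\ge\max_{y\in K}\ip by-\epsilon.\qedhere
\]
\end{proof}

\section{Conclusions and Future Work}\label{sec:conclusions}
A solver with the memory of gradient descent need not pay polynomially for accuracy or conditioning. A convex objective can serve as the storage for its own preconditioner, addressed by a key of nearly linear size. Under a memory constraint, this makes convex optimization strictly easier than feasibility.

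The result has three limitations. (i) It does not give $\mathrm{poly}(d,\log(1/\epsilon))$ queries, and whether this is possible with nearly linear memory remains open. The bottleneck is the search for a key. If Proposition \ref{prop:key} could be implemented with a search cost polynomial in $n\log\rho$, repeated square roots would suggest a quasi-polynomial bound. (ii) The exponents are large, and we do not propose reRound as a practical method. (iii) The analysis assumes exact comparisons. It does not cover noisy oracles, or monotone operators that are not gradients, such as those in non-linear projected Bellman equations.

\begin{thebibliography}{99}
\bibitem{ak} B. Awerbuch and R. Kleinberg, Adaptive routing with end-to-end feedback: distributed learning and geometric approaches, STOC, 2004.
\bibitem{blanchard} M. Blanchard, Gradient descent is Pareto-optimal in the oracle complexity and memory tradeoff for feasibility problems, FOCS, 2024. arXiv:2404.06720.
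\bibitem{bzjalg} M. Blanchard, J. Zhang and P. Jaillet, Memory-constrained algorithms for convex optimization, NeurIPS, 2023.
\bibitem{bzjlow} M. Blanchard, J. Zhang and P. Jaillet, Quadratic memory is necessary for optimal query complexity in convex optimization: center-of-mass is Pareto-optimal, COLT, 2023.
\bibitem{bb} S. Bradtke and A. Barto, Linear least-squares algorithms for temporal difference learning, Machine Learning 22, 1996.
\bibitem{cp} X. Chen and B. Peng, Memory-query tradeoffs for randomized convex optimization, FOCS, 2023.
\bibitem{cg} B. Chor and O. Goldreich, On the power of two-point based sampling, Journal of Complexity 5, 1989.
\bibitem{dfvr} D. P. de Farias and B. Van Roy, The linear programming approach to approximate dynamic programming, Operations Research 51, 2003.
\bibitem{dfm} V. Desai, V. Farias and C. Moallemi, Approximate dynamic programming via a smoothed linear program, Operations Research 60, 2012.
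\bibitem{du} S. Du, J. Chen, L. Li, L. Xiao and D. Zhou, Stochastic variance reduction methods for policy evaluation, ICML, 2017.
\bibitem{gls} M. Gr\"otschel, L. Lov\'asz and A. Schrijver, Geometric Algorithms and Combinatorial Optimization, Springer, 1988.
\bibitem{john} F. John, Extremum problems with inequalities as subsidiary conditions, Courant Anniversary Volume, 1948.
\bibitem{bsls} J. Kelner, A. Marsden, V. Sharan, A. Sidford, G. Valiant and H. Yuan, Big-step-little-step: efficient gradient methods for objectives with multiple scales, COLT, 2022.
\bibitem{lsv} Y. T. Lee, A. Sidford and S. Vempala, Efficient convex optimization with membership oracles, COLT, 2018.
\bibitem{lny} Y. Liu, H.-A. Nguyen and J. Yang, Numerical linear algebra in linear space, arXiv preprint, 2025.
\bibitem{lm} S. Lovett and R. Meka, Constructive discrepancy minimization by walking on the edges, FOCS, 2012.
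\bibitem{mssv} A. Marsden, V. Sharan, A. Sidford and G. Valiant, Efficient convex optimization requires superlinear memory, COLT, 2022.
\bibitem{mns} M. Menart, A. Nikolov and O. Shamir, Stronger memory-query tradeoffs for convex optimization: the limitations of subquadratic memory, arXiv:2607.24827, 2026.
\bibitem{ny} A. Nemirovski and D. Yudin, Problem Complexity and Method Efficiency in Optimization, Wiley, 1983.
\bibitem{pkm} L. A. Prashanth, N. Korda and R. Munos, Concentration bounds for temporal difference learning with linear function approximation: the case of batch data and uniform sampling, arXiv:1306.2557.
\bibitem{sz} M. Saks and S. Zhou, $\mathrm{BP_HSPACE}(S)\subseteq\mathrm{DSPACE}(S^{3/2})$, Journal of Computer and System Sciences 58, 1999.
\bibitem{ssv} V. Sharan, A. Sidford and G. Valiant, Memory-sample tradeoffs for linear regression with small error, STOC, 2019. arXiv:1904.08544.
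\bibitem{shor} N. Z. Shor, Minimization Methods for Non-Differentiable Functions, Springer, 1985.
\bibitem{vaidya} P. Vaidya, A new algorithm for minimizing convex functions over convex sets, Mathematical Programming 73, 1996.
\bibitem{ws} B. Woodworth and N. Srebro, Open problem: the oracle complexity of convex optimization with limited memory, COLT, 2019.
\bibitem{yb} J. Yu and M. Blanchard, Exponential memory/query-complexity tradeoffs in high-accuracy feasibility problems, arXiv:2611.29320, 2026.
\end{thebibliography}

\end{document}
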